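\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Strong Szeg\H{o} Theorem for Smoothed Local Statistics in C$\beta$E}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exponential moments of microscopic statistics $S_N$ in the Circular $\beta$-Ensemble for every $\beta>0$. The statistics are built from a compactly supported $C^2$ pair function and from functions of $r$ consecutive spacings with $C^2$ norms $O(r^{-4})$. No smallness, sign or convexity condition is imposed. We prove that
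$$\E\, e^{S_N}=e^{N\cP}\,(1+O(N^{-c})),$$
and that $\cP$ is twice continuously differentiable along every line of such statistics. As consequences, these statistics have Gaussian fluctuation in the log-gas perturbed by any one of them, and the non-constant ones obey the sharp large deviation formula of Bahadur and Ranga Rao.
\end{abstract}
\maketitle

\section{Introduction and Formulation of the Main Results.}

Fix $\beta>0$. In Dyson's Circular $\beta$-Ensemble (C$\beta$E) \cite{Dyson}, the angles $\theta_1,\ldots,\theta_N\in[0,2\pi)$ have a joint density proportional to
\begin{equation}\label{cbe}
\prod_{1\le j<k\le N}\big|e^{i\theta_j}-e^{i\theta_k}\big|^\beta .
\end{equation}
The case $\beta=2$ is the Circular Unitary Ensemble (CUE). We work on the scale where the mean spacing is one. Let $\cdots<x_0<x_1<\cdots$ be the points of the set $\{N\theta_k/2\pi\}+N\Z$, so that $x_{j+N}=x_j+N$, and let $y_j=x_j-x_{j-1}$.

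The work of Montgomery \cite{Mon} and of Rudnick and Sarnak \cite{RS} on the zeros of the zeta function leads to the smoothed local correlations
\begin{equation}\label{corr}
C_N(h)=\sum_{j_1=1}^N\ \sum_{j_2,\ldots,j_{n+1}\in\Z}h(x_{j_2}-x_{j_1},\ldots,x_{j_{n+1}}-x_{j_1}).
\end{equation}
For the CUE, Gaussian fluctuation was established by Soshnikov \cite{So98} for the spacings, and by Aguirre, Soshnikov and Sumpter \cite{ASS} for (\ref{corr}) with $n=1$. Mesoscopic pair statistics for general $\beta$ were studied in \cite{ASS}, \cite{AS}. Our starting point is the following result.

\begin{thm}[Soshnikov \cite{So22}]\label{old}
Let $\beta=2$ and let $h\in C_c^\infty(\R^n)$ be symmetric. Then $N^{-1/2}(C_N(h)-\E C_N(h))$ has a centered Gaussian limit.
\end{thm}

Near its mean, a local statistic thus behaves like a sum of $N$ independent terms. We ask whether this remains true for deviations of order $N$. Such deviations are governed by the log-gas with the statistic added to its energy. This perturbed gas has in general no determinantal structure, no matrix model and no convexity, and it could have a phase transition.

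Fix an arbitrary $\rho\ge2$. An \emph{interaction} is a sequence $F=(f;F_1,F_2,\ldots)$, where $f\in C^2([0,\infty))$ vanishes on $[\rho,\infty)$, $F_r\in C^2([0,\infty)^r)$, and
$$\|F\|:=\|f\|_{C^2}+\sup_{r\ge1}r^4\|F_r\|_{C^2}<\infty .$$
Here $\|\cdot\|_{C^2}$ is the largest sup norm of a partial derivative of order $0$, $1$ or $2$. Put
\begin{equation}\label{stat}
S_N(F)=\sum_{j=1}^N\sum_{r\ge1}\big[f(x_j-x_{j-r})+F_r(y_{j-r+1},\ldots,y_j)\big].
\end{equation}
The first term is the pair counting statistic of \cite{ASS}. We call $F$ \emph{trivial} if $S_N(F)$ is constant for every $N$. Let $\E_N^0$ be the C$\beta$E expectation, and let $\Pb_N^F$ be the probability measure with density $e^{S_N(F)}/\E_N^0e^{S_N(F)}$ with respect to the C$\beta$E.

\begin{thm}\label{main}
Let $\beta>0$. There is a real function $\cP$ on the space of interactions with the following properties. For every $A$ there are $c,C>0$, depending only on $\beta,\rho,A$, such that
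\begin{equation}\label{szego}
\big|\log\E_N^0\,e^{S_N(F)}-N\cP(F)\big|\le CN^{-c}\qquad\text{for all }N\ge1,\ \|F\|\le A .
\end{equation}
For any interactions $F$ and $G$, the function $\Lambda(t)=\cP(F+tG)-\cP(F)$ belongs to $C^2(\R)$.
\end{thm}

In particular, there is no phase transition of first or second order in the strength of such an interaction.

\begin{thm}\label{clt}
Let $\beta>0$ and let $F,G$ be interactions.

(i) Under $\Pb_N^F$, the random variable $N^{-1/2}(S_N(G)-N\Lambda'(0))$ converges in distribution to a centered Gaussian with variance $\Lambda''(0)$. This variance is positive unless $G$ is trivial.

(ii) For every $n\ge1$ and $h\in C_c^2(\R^n)$, the random variable $N^{-1/2}(C_N(h)-\E_N^FC_N(h))$ has a centered, possibly degenerate, Gaussian limit under $\Pb_N^F$.
\end{thm}

\begin{thm}\label{sld}
Let $\beta>0$ and let $F,G$ be interactions, with $G$ not trivial. Then for every fixed $t>0$, as $N\to\infty$,
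$$\Pb_N^F\big(S_N(G)\ge N\Lambda'(t)\big)=\frac{1+o(1)}{t\sqrt{2\pi N\Lambda''(t)}}\;e^{-N(t\Lambda'(t)-\Lambda(t))}.$$
\end{thm}

This is exactly the formula of Bahadur and Ranga Rao \cite{BR} for sums of i.i.d.\ non-lattice random variables, including the constant. The case $F=0$ is the C$\beta$E itself, and the lower tail is obtained by changing the sign of $G$.

\begin{remark}
Theorem \ref{old} is the case $\beta=2$, $F=0$ of Theorem \ref{clt}(ii). Theorem \ref{main} cannot hold for all sums (\ref{corr}) with $n\ge2$. Indeed, confining all points to an arc of length $O(1/N)$ costs $e^{-O(N^2\log N)}$, and this makes $C_N(h)$ of order $N^{n+1}$ if $h(0)>0$. We do not treat discontinuous test functions, and we do not prove that $\Lambda$ is analytic.
\end{remark}

Asymptotics of exponential moments up to a factor $1+o(1)$ are classical for \emph{linear} statistics. For $\beta=2$ this is the strong Szeg\H{o} theorem, and Johansson \cite{Joh} treated general $\beta$. See \cite{CMNN} for Fisher--Hartwig singularities and \cite{MN} for precise deviations of the characteristic polynomial. In (\ref{szego}) the analogue of the Szeg\H{o} constant equals one.

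On the microscopic scale, Lebl\'e and Serfaty \cite{LS} proved a large deviation principle at speed $N$ for log-gases on the line. It has logarithmic precision and a variational rate function. Erbar, Huesmann and Lebl\'e \cite{EHL} used the convexity of the logarithmic interaction to show that this rate function has a unique minimizer. Uniqueness theorems for the DLR equations were obtained in \cite{Ass}, \cite{CL}, and decay of correlations in \cite{DM}. These uniqueness and decay results concern the unperturbed gas. G\"otze and Venker \cite{GV} added a smooth pair interaction on the macroscopic scale. For short-range chains the absence of phase transitions is classical \cite{Ru}, \cite{Do}. In the log-gas, however, the displacements $x_j-j$ are coupled with strength $|j-k|^{-2}$, and an Ising chain with such couplings does have a phase transition \cite{FS}.

The proof compares one circle carrying $2N$ points with two circles carrying $N$ points each. We write the spacings as a fractional difference \cite{Ho} of order $1/2$ of new variables $\xi_j$, in which the long-range quadratic part of the energy becomes $\sum\xi_j^2$. Circles can then be cut and glued. The mean of the main term in the cost of a cut changes sign under reflection, up to $O(1)$, and this forces the cost to be bounded in probability. Counting cuts in two ways then shows that the two partition functions are asymptotically equal.

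Several ingredients are borrowed. Exchanging parts of two copies of a system goes back at least to the cluster swapping of \cite{Sh}. Cancelling linear terms between two opposite moves is the device of \cite{FP}, applied to the log-gas in \cite{AsSu}. The double counting is a form of the switching method \cite{McK}, and our use of the loop equation follows \cite{BMP}.

Section 2 contains a priori estimates and the change of variables. The cutting operation is studied in Section 3, and the comparison of partition functions is made in Section 4. Section 5 deduces bounds on expectations and variances, which are used in Section 6 to complete the proofs. We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$. The constants $C,c>0$ may depend on $\beta$, $\rho$, a bound $A$ on $\|F\|$, and on fixed exponents, but not on $N$. We also write $\langle l\rangle=1+|l|$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

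\section{Preliminary Facts.}

In this section $N\ge2$, and $\Pb,\E$ refer to $\Pb_N^F$. The label $0$ is given to a uniformly chosen particle, so that $(y_j)$ is a stationary sequence. Define $u_j=x_j-j-\mathrm{const}$, with the constant chosen so that $\sum_{j=1}^Nu_j=0$, and put
$$\hat u_k=\frac1N\sum_{j=1}^Nu_je^{-2\pi ijk/N},\qquad U^2=\sum_{0<|k|\le N/2}\frac{|\hat u_k|^2}{|k|}.$$

\begin{lemma}\label{apriori}
For every $0<p<1+\beta$ and $1\le q<\infty$,
$$\text{(i) }\ \E y_0^{-p}\lesssim1,\qquad\text{(ii) }\ \|u_r-u_0\|_q\lesssim\log(2r)\quad(r\ge1),\qquad\text{(iii) }\ \|U\|_q\lesssim1.$$
\end{lemma}

\begin{proof}
\emph{Step 1: one particle.} Condition on all angles except $\theta_1$. The rescaled position of the remaining particle has a density proportional to $|\Pi(x)|^\beta e^{w(x)}$ on $[0,N]$. Here $\Pi(x)$ is the product of $\sin(\pi(x-x_j)/N)$ over the other $N-1$ particles, and $w(x)$ is the change in (\ref{stat}) caused by inserting $x$. An insertion affects $O(r)$ of the terms $F_r$. Hence $|w(x)|\le C_0(1+k(x))$, where $k(x)$ is the number of zeros of $\Pi$ in $[x-\rho,x+\rho]$.

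Let $\Pi_t(x)=\max_{|z-x|\le t}|\Pi(z)|$, and let $d(x)$ be the minimum of $1$ and the distance from $x$ to the zeros. For $t\ge\rho$, Jensen's formula gives
$$|\Pi(x)|\le\Pi_t(x)\,d(x)\,(\rho/t)^{k(x)}.$$
By subharmonicity, $\int_0^N|\Pi(x+i\eta)|^\beta dx\le e^{\pi\beta|\eta|}\int_0^N|\Pi(x)|^\beta dx$. The sub-mean value inequality then gives $\sum_{j=0}^{N-1}\Pi_{t+1}(j)^\beta\le C_t\int_0^N|\Pi|^\beta$. Choosing $t$ with $(\rho/t)^\beta=e^{-C_0-2}$, we obtain
$$\int_0^N|\Pi|^\beta e^{(C_0+1)k}d^{-p}\le\sum_{j=0}^{N-1}\Pi_{t+1}(j)^\beta\int_j^{j+1}e^{-k}d^{\beta-p}\lesssim\int_0^N|\Pi|^\beta .$$
The integrals over $[j,j+1]$ are bounded because $\beta-p>-1$, and because on this interval $k$ is at least the number of zeros in $[j-1,j+2]$. By Cauchy--Schwarz, the last display also implies $\int|\Pi|^\beta e^{-C_0k}\ge c\int|\Pi|^\beta$. Therefore $\E[e^kd^{-p}]\lesssim1$. This proves (i). By rotation invariance it also shows that the number of points in a unit interval has bounded moments of every order.

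\emph{Step 2: the loop equation.} For $\eta=\operatorname{Im}z\in[1,N]$, let
$$v(x)=\frac\pi N\cot\frac{\pi(x-z)}N,\qquad m(z)=\sum_{j=1}^Nv(x_j),\qquad Q=m^2+\pi^2,\qquad D=\sum_{j=1}^Nv(x_j)\frac{\partial}{\partial x_j}.$$
We have $v\lesssim1/\eta$ and $|v'|\le\operatorname{Im}v/\eta$. Thus $\sum_j|v'(x_j)|\le|m|/\eta$ and $\int_0^N|v'|\le\pi/\eta$. Integration by parts and the addition formula for the cotangent give
$$\frac\beta2\,\E[Q\phi]=\E\Big[\phi\Big(\big(1-\tfrac\beta2\big)\sum_{j=1}^Nv'(x_j)+DS_N(F)\Big)\Big]+\E[D\phi].$$
If $n(x)$ counts the points within distance $\rho$ of $x$, then $\partial S_N(F)/\partial y_j\lesssim1+n(x)^2$ for every $x\in[x_{j-1},x_j]$. Hence $DS_N(F)\lesssim\int_0^N(1+n(x)^2)|v'(x)|dx$, which has $L^q$ norm $O(1/\eta)$ for all $q$. Take $\phi=Q^{q-1}\bar Q^q$ with $q$ an integer, so that $D\phi\lesssim|Q|^{2q-2}|m|^2/\eta^2$. Since $|m|^2\le\pi^2+|Q|$, H\"older's inequality shows that $B=\|Q\|_{2q}$ satisfies
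$$B^2\lesssim B(1+\sqrt B)/\eta+(1+B)/\eta^2 .$$
It follows first that $B\lesssim1$, and then that $B\lesssim1/\eta$. As $\operatorname{Im}m>0$,
\begin{equation}\label{locallaw}
\|m(z)-i\pi\|_q\lesssim1/\eta .
\end{equation}

\emph{Step 3: counting.} Let $I$ be an interval with $|I|\le N$, and let $h_\eta$ be the convolution of $1_I$ with the Poisson kernel at height $\eta$. Then
$$\sum_{j\in\Z}h_\eta(x_j)-|I|=\frac1\pi\operatorname{Im}\int_I(m(x+i\eta)-i\pi)\,dx .$$
Moving the contour up to height $\max(2,|I|)$ shows that for $\eta=1,2$ this has $L^q$ norm $O(\log(2+|I|))$. Also $1_I-2h_1+h_2\lesssim(1+\dist(x,\partial I))^{-2}$. By Step 1, the number of points in $I$ differs from $|I|$ by $O(\log(2+|I|))$ in $L^q$. By periodicity this holds for every interval.

Suppose that $x_j\in[k,k+1)$ and $|u_{j+r}-u_j|>s\ge2$. Then either $[k+1,k+r+s]$ contains fewer than $r$ points, or $[k,k+1+r-s]$ contains more than $r$ points. Averaging over $j$ and using Cauchy--Schwarz, we get $\Pb(|u_r-u_0|>s)\lesssim(s^{-1}\log(r+s))^q$ for every $q$. This proves (ii).

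Finally, let $T_k=\sum_{j=1}^Ne^{-2\pi ikx_j/N}$, so that $m(z)-i\pi=\frac{2\pi i}N\sum_{k\ge1}T_ke^{2\pi ikz/N}$. Parseval's identity and (\ref{locallaw}) with $\eta=N/l$ give $\|\sum_{k=1}^l|T_k|^2\|_q\lesssim l^2$ for $l\le N$. Put $\zeta=N^{-1}\sum_{j=1}^Nu_j^2$. By (ii), $\|\zeta\|_q\lesssim\log^2N$. Expanding the exponential in $T_k$ gives $\hat u_k\lesssim|T_k|/|k|+|k|\zeta/N$. We use this for $|k|\le\sqrt N$, and Parseval's identity for the other $k$. The result is
$$U^2\lesssim\sum_{1\le k\le\sqrt N}k^{-3}|T_k|^2+\zeta^2/N+\zeta/\sqrt N ,$$
which proves (iii).
\end{proof}

Let $a(z)=(1-z)^{1/2}=\sum_{m\ge0}a_mz^m$ and $1/a(z)=\sum_{m\ge0}b_mz^m$. Then $a_0=1$, $a_m<0$ for $m\ge1$, and $\sum a_m=0$. Moreover $b_m\lesssim\langle m\rangle^{-1/2}$, and the $k$-th differences of $a_m$ are $O(\langle m\rangle^{-3/2-k})$. We write
\begin{equation}\label{conv}
(a*h)_i=\sum_{m\ge0}a_mh_{i-m}=\sum_{m\ge1}|a_m|(h_i-h_{i-m}).
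\end{equation}
Suppose that $h_i=0$ for $i\le0$ and $0<\nu<1$. Splitting the last sum at $m=i/2$ gives
\begin{equation}\label{half}
h_i\lesssim i^{-\nu},\ \ h_i-h_{i-1}\lesssim i^{-\nu-1}\ \ (i\ge1)\quad\Longrightarrow\quad(a*h)_i\lesssim i^{-\nu-1/2}.
\end{equation}
Let $g$ be an independent centered Gaussian variable of variance $1/(\pi\beta)$, and set
\begin{equation}\label{xi}
\xi_j=(a*u)_j+g/\sqrt N,\qquad\text{so that}\qquad y_j=1+(a*\xi)_j .
\end{equation}
A \emph{window} is a string of consecutive indices. If a window has length $r$ and its spacings have sum $Y=r(1+e)$, define the following function of these spacings:
$$V_r=\beta\Big(e-\log(1+e)-\frac{r^2e^2}{2(r^2-1/4)}\Big)-f(Y)-F_r .$$

\begin{lemma}\label{white}
The vector $(\xi_1,\ldots,\xi_N)$ has density $e^{-H}/Z_N(F)$, where
\begin{equation}\label{H}
H=\frac{\pi\beta}2\sum_{j=1}^N\xi_j^2+\sum_{j=1}^N\sum_{r\ge1}V_r(y_{j-r+1},\ldots,y_j)
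\end{equation}
if all $y_j>0$, and $H=+\infty$ otherwise. One has $Z_N(F)/Z_N(0)=\E_N^0e^{S_N(F)}$. If $|Y-r|\le D$ with $D\ge1$, then, with $\kappa_l=1+1/y_l$,
\begin{equation}\label{V}
V_r\lesssim D^5r^{-3}(1+1/Y),\qquad\frac{\partial V_r}{\partial y_l}\lesssim D^5r^{-3}\kappa_l,\qquad\frac{\partial^2V_r}{\partial y_l\partial y_m}\lesssim D^5r^{-3}\kappa_l\kappa_m .
\end{equation}
\end{lemma}

\begin{proof}
Put $e_{j,r}=(u_j-u_{j-r})/r$. By the product formula for the sine, (\ref{cbe}) equals $N^{\beta N/2}\prod_{r\ge1}\prod_{j=1}^N(1+e_{j,r})^\beta$. Also $\sum_{j=1}^Ne_{j,r}=0$. The Fourier series of $|\sin(\theta/2)|$ gives $\sum_{r\ge1}|1-z^r|^2/(r^2-1/4)=\pi|1-z|$ for $|z|=1$. Hence
$$\sum_{j=1}^N\sum_{r\ge1}\frac{(u_j-u_{j-r})^2}{r^2-1/4}=\pi\sum_{j=1}^N(a*u)_j^2=\pi\Big(\sum_{j=1}^N\xi_j^2-g^2\Big).$$
Since $(u,g)\mapsto\xi$ is a linear bijection, the first two claims follow.

If $r\ge2(D+\rho)$, the term $f(Y)$ vanishes and $|e|\le D/r\le1/2$. The bracket in $V_r$ and its first two derivatives in $e$ are then $O(|e|^3+e^2r^{-2})$, $O(e^2+|e|r^{-2})$ and $O(|e|+r^{-2})$. This gives (\ref{V}). If $r<2(D+\rho)$, the three quantities in (\ref{V}) are $O(D^2+1/Y)$, $O(D+1/Y)$ and $O(1+1/Y^2)$, and we use $r\lesssim D$ and $Y\ge y_l$.
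\end{proof}

From now on we fix
$$p=1+\min(\beta/2,1/4),\qquad\gamma=\tfrac12(1-1/p)\le\tfrac1{10}.$$
The exponent $\eps$ may be any fixed number in $(0,\gamma^2/100]$. Define
$$K_0=1+|g|N^{-\eps}+\sup_{l\in\Z}\frac{|u_l-u_0|}{\langle l\rangle^\eps},\qquad M_0=\Big(\sum_{l\in\Z}\frac{\kappa_l^p}{\langle l\rangle^{1+\eps}}\Big)^{1/p}.$$
Define the \emph{stress} $\tau_0$ as the sum of $\partial V_r/\partial y_0$ over all windows in $\Z$ that contain $0$. The translates of these quantities are denoted by $K_j,M_j,\tau_j$. By Lemma \ref{apriori}, $K_0$ has bounded moments of every order, and $M_0$ has bounded moments of every order less than $1+\beta$. H\"older's inequality and (\ref{V}) give
\begin{equation}\label{basic}
\kappa_l\lesssim M_0\langle l\rangle^{1-2\gamma+\eps},\quad\sum_{|l|\le m}\kappa_l\lesssim M_0m^{1+\eps},\quad\tau_l\lesssim K_0^5\langle l\rangle^{5\eps}\kappa_l,\quad\|\tau_0\|_p\lesssim1 .
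\end{equation}
For a window $J\subset[-m,m]$ with $|J|\le N$ and $m\ge1$, we also have
\begin{equation}\label{block}
\sum_{l\in J}\xi_l\lesssim K_0|J|^{1/2}m^\eps,\qquad\E\Big(\sum_{l\in J}\xi_l\Big)^2\lesssim N .
\end{equation}
The first bound follows from (\ref{conv}), since $\sum_{l\in J}(u_l-u_{l-k})\lesssim K_0\min(k,|J|)(m+k)^\eps$. For the second, stationarity and Parseval's identity bound the left side by $CN(1+\E U^2)$.

\begin{definition}
A function $Q$ of the sequence $(y_l)$, which may depend on $N$ and $F$, is \emph{tame} if there is a constant $C$ with the following properties. First, $\E|Q|\le C$. Second, for every $t\ge2$ there is a function $G$ of $(y_l)_{|l|\le t^C}$ with $\|G\|_{C^2}\le t^C$ and $\E|Q-G|\le1/t$.
\end{definition}

\begin{lemma}\label{tame}
The functions $\tau_0$, $M_0^p$ and $K_0'=\sum_{l}\langle l\rangle^{-3}|u_l-u_0|^{3/\eps}$ are tame.
\end{lemma}

\begin{proof}
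By Lemma \ref{apriori} and (\ref{V}), each series converges at a polynomial rate in $L^q$ for some $q>1$. Truncate it at a power of $t$. Then multiply by a Lipschitz cutoff that restricts the spacings involved to $[t^{-C'},t^{C'}]$. For large $C'$ the cutoff costs at most $1/(3t)$ in $L^1$, by H\"older's inequality. The result is bounded and Lipschitz, with constants polynomial in $t$. Mollify it on a polynomially small scale.
\end{proof}

\section{Cutting and Gluing.}

A \emph{configuration} consists of a finite set of vertices, a permutation assigning to each vertex its successor (the \emph{wiring}), and a real number $\xi_v$ at each vertex. Following the wiring from $v$ in both directions gives a periodic sequence with $v$ at index $0$, the \emph{strand} through $v$. It determines $y_v,\tau_v,K_v,M_v$ as in Section 2, with $N$ the length of the cycle of $v$. The energy $H$ is the sum of (\ref{H}) over the cycles. For a fixed wiring, the cycles are independent under the Gibbs measure proportional to $e^{-H}d\xi$, and the partition function is the product of the corresponding $Z_N(F)$.

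Consider one cycle with two marked vertices $v,v'$, or two cycles with one marked vertex on each. Let $I$ be the arc that starts at the successor of $v$ and ends at the next marked vertex. Define $I'$ from $v'$ in the same way. Number the vertices of each arc $1,2,\ldots$, and let $n=\min(|I|,|I'|)$.

Exchanging the successors of $v$ and $v'$ cuts one cycle into two, or glues two into one. It changes the sequence of values preceding $I$ from $\xi_0,\xi_{-1},\ldots$ to another sequence $\xi_0^*,\xi_{-1}^*,\ldots$. By (\ref{xi}), the $i$-th spacing of $I$ changes by
$$\Delta_i=\sum_{l\ge0}a_{i+l}(\xi_{-l}^*-\xi_{-l}).$$
Define $\Delta$ on $I'$ in the same way. For small $i$ this change is of order one and may make a spacing negative. To cancel it, fix an integer $1\le R\le n/4$ and put
$$t_i=\sum_{0\le l<R}a_{i+l}(\xi_{-l}^*-\xi_{-l}),\qquad h=b*t,\qquad d_i=-\chi_ih_i\qquad(i\ge1).$$
These sequences vanish for $i\le0$, and $\chi_i=\min(1,(2-i/R)_+)$.

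The \emph{move} $\Psi$ exchanges the two successors, adds $d_i$ at the $i$-th vertex of $I$, and subtracts $d_i$ at the $i$-th vertex of $I'$. It is symmetric in $v,v'$. The correction $d$ depends only on the last $R$ values of each arc and alters only the first $2R$. Hence $\Psi$ is an involution that preserves Lebesgue measure.

Let $\E,Z$ and $\E',Z'$ be the Gibbs expectations and partition functions for the old and the new wiring. Put
$$W=H\circ\Psi-H,\qquad\alpha=\min(1,e^{-W}),\qquad\lambda=\log(Z'/Z).$$
A change of variables gives, for $\phi\ge0$,
\begin{equation}\label{balance}
\E[\alpha\,\phi\circ\Psi]=e^\lambda\,\E'[\alpha\phi],\qquad\E[e^{-W}\phi\circ\Psi]\le e^\lambda\,\E'\phi .
\end{equation}
Finally, in terms of the old configuration, set
$$L=\sum_{w\in I\cup I'}\tau_w\Delta_w,\qquad K=K_v+K_{v'},\qquad M=M_v+M_{v'},\qquad\Omega=C_1K^6M,$$
where $C_1$ is a large constant. These quantities do not depend on $R$, and $\E\Omega^p\lesssim1$.

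\begin{lemma}\label{move}
Suppose that the old spacings are positive, and let $\delta_i$ be the change of the $i$-th spacing of either arc under $\Psi$. With constants independent of $R$ and of the arcs,
\begin{align}
\Delta_i&\lesssim Ki^{-1+\eps}\min(1,n/i)^{1/2},&\Delta_{i+1}-\Delta_i&\lesssim Ki^{-2+\eps},\label{Delta}\\
\delta_i-\Delta_i&\lesssim Ki^{-1+\eps}\min(1,R/i)^{1/2},&\delta_i&\lesssim K(R+i)^{-1+\eps}.\label{delta}
\end{align}
Moreover $|L|\le\Omega n^{7\eps}$. If $\Omega\le R^\gamma$, then all new spacings are positive and $|W-L|\le\Omega R^{7\eps}$.
\end{lemma}

\begin{proof}
\emph{The spacings.} It is enough to consider the arc $I$. Let $s_l=\sum_{0\le k<l}(\xi_{-k}^*-\xi_{-k})$. We claim that
\begin{equation}\label{sl}
s_l\lesssim Kl^\eps\min(l,n)^{1/2}(1+l/|I|).
\end{equation}
Read backwards, one of the two sequences preceding $I$ is $I,I,I,\ldots$ and the other is $I',I,I',\ldots$. If $l\le n$ or $|I|=n$, cut the first $l$ terms of each into $O(1+l/|I|)$ blocks of length at most $\min(l,n)$, each inside one arc. Otherwise $|I'|=n<l$. The first $l$ terms of the second sequence then meet $k\le1+l/|I|$ copies of $I'$, and its remaining terms cancel all but at most $kn$ terms of the first sequence. So $O(k)$ blocks of length at most $n$ remain. In both cases every block lies within distance $l$ of a marked vertex, and (\ref{block}) gives (\ref{sl}).

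Summation by parts gives
\begin{equation}\label{parts}
\Delta_i=\sum_{l\ge1}(a_{i+l-1}-a_{i+l})s_l,\qquad t_i=\sum_{l\ge1}(a_{i+l-1}-a_{i+l})s_{\min(l,R)} .
\end{equation}
Insert (\ref{sl}), and treat $l\le|I|$ and $l>|I|$ separately. This yields (\ref{Delta}) and $\Delta_i-t_i\lesssim K(R+i)^{-1+\eps}$ for $i\le|I|$. It also yields $t_i\lesssim Ki^{-1+\eps}$ and $t_i-t_{i-1}\lesssim Ki^{-2+\eps}$ for all $i\ge1$. Therefore $h_i\lesssim Ki^{-1/2+\eps}$ and, by (\ref{half}),
$$h_i-h_{i-1}=(a*t)_i\lesssim Ki^{-3/2+\eps}.$$
The sequences $d$ and $h+d$ obey the same two bounds. The first vanishes for $i\ge2R$ and the second for $i\le R$. Using (\ref{half}) again, together with $\sum|d_i|\lesssim KR^{1/2+\eps}$ when $i>4R$, we get
$$(a*d)_i\lesssim Ki^{-1+\eps}\min(1,R/i)^{1/2},\qquad t_i+(a*d)_i=(a*(h+d))_i\lesssim K(R+i)^{-1+\eps}.$$
Now $\delta_i$ is the sum of $\Delta_i$, of $(a*d)_i$, and of the contribution of the copies of $\pm d$ that precede $I$ on the new strand. These copies lie at least $n/2$ steps before $I$. There are at most two per period, and the period is at least $|I|$. So they contribute $O(KR^{1/2+\eps}(i+n)^{-3/2})$. This proves (\ref{delta}).

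\emph{The energy.} By (\ref{basic}), (\ref{Delta}) and (\ref{delta}), summing over dyadic ranges of $i$,
$$L\lesssim K^6Mn^{7\eps},\qquad\sum_w|\tau_w||\delta_w-\Delta_w|\lesssim K^6MR^{7\eps}.$$
Assume that $\Omega\le R^\gamma$. Since $\delta_i\kappa_i\lesssim KM(R+i)^{-2\gamma+2\eps}$, a large $C_1$ ensures that
\begin{equation}\label{small}
|\delta_i|\kappa_i\le\tfrac12i^{-\gamma/2}.
\end{equation}
Thus every spacing changes by a factor between $1/2$ and $3/2$. Summation by parts and (\ref{block}) show that $\sum\xi_w^2$ changes by $O(K^2R^{2\eps})$.

Call a window \emph{inner} if it lies within the indices of one arc. The old and new configurations have the same inner windows. In either configuration there are at most $2r$ other windows of length $r$. Each of them contains a marked vertex, so $1/Y\lesssim M$. Complete turns of a cycle contribute zero to $Y-r$. After removing them, the window consists of at most three initial or final segments of arcs. Hence $Y-r\lesssim Kr^\eps$, by (\ref{delta}). By (\ref{V}), these windows have total energy $O(K^5M)$.

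In the inner windows we apply Taylor's formula. For a window of length $r$ containing $i$, we may take $D=CK(i+r)^\eps$ in (\ref{V}) along the whole segment from the old spacings to the new ones. There are at most $\min(r,i)$ such windows. By Cauchy--Schwarz and (\ref{small}), the second order terms on each arc add up to
$$\lesssim K^5\sum_i\delta_i^2\kappa_i^2\sum_r\frac{\min(r,i)(i+r)^{5\eps}}{r^2}\lesssim K^6\sum_i\kappa_i\,i^{-1+7\eps-\gamma/2}\lesssim K^6M .$$
In the first order terms, the coefficient of $\delta_i$ is $\tau_i$ minus the contribution of the windows that are not inner. On $I$ these have length at least $\iota=\min(i,|I|+1-i)$, so they contribute $O(K^5\kappa_i\iota^{-1+5\eps})$. Since $\delta_i\lesssim K\iota^{-1+\eps}$, the resulting error is $O(K^6M)$. The same holds on $I'$. Altogether $W=\sum_w\tau_w\delta_w+O(K^6MR^{2\eps})$, which completes the proof.
\end{proof}

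\begin{cor}\label{crude}
For large $n$ one has $\lambda\lesssim n^{7\eps}$. The limit $\cP(F)=\lim N^{-1}\log\E_N^0e^{S_N(F)}$ exists and is finite.
\end{cor}

\begin{proof}
Take $R=\lfloor n/4\rfloor$. With probability at least $1/2$ we have $\Omega\le C$, and then $W\lesssim n^{7\eps}$. By (\ref{balance}), $\lambda\ge-Cn^{7\eps}$. The reverse move gives the upper bound. Thus
$$\log Z_N-\log Z_n-\log Z_{N-n}\lesssim n^{7\eps}\qquad(N\ge2n).$$
Removing cycles of length $n$ one at a time shows that every limit point of $N^{-1}\log Z_N$ lies within $O(n^{7\eps-1})$ of $n^{-1}\log Z_n$. Apply this to $F$ and to $0$.
\end{proof}

\section{Two Circles versus One.}

Let $N$ be large. Take the vertex set $(\Z/N\Z)\times\{1,2\}$, and call the first coordinate the \emph{level}. Consider the $2^N$ wirings that send level $j$ to level $j+1$ for every $j$. Half of them consist of two cycles of length $N$, and half consist of one cycle of length $2N$. Let $\Pb^+$ and $\Pb^-$ be the Gibbs measures on these two classes, with a uniformly distributed wiring. Both are invariant under rotation of the levels. In this section
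$$\lambda=\lambda_N(F)=\log\big(Z_{2N}(F)/Z_N(F)^2\big).$$
Let $\Psi_j$ be the move at the two vertices of level $j$, and define $W_j,\alpha_j$ accordingly. This move exchanges the two classes, and (\ref{balance}) holds with $\E^\pm,\E^\mp,\pm\lambda$ in place of $\E,\E',\lambda$.

The quantities $L,K,\Omega,\Delta$ refer to level $0$. A tilde denotes the difference between the strands through $(0,1)$ and $(0,2)$. The sequences $\tilde\xi_l,\tilde u_l,\tilde\tau_l$ are jointly stationary. After the successors are exchanged, the sequence preceding the first arc runs along the second strand for $-N<l\le0$, along the first for $-2N<l\le-N$, and so on. The values of $\Delta$ on the two arcs are opposite. Hence
\begin{equation}\label{L}
L=\sum_{i=1}^N\tilde\tau_i\Delta_i,\qquad\Delta_i=-\sum_{\substack{l\le0\\ l\in(-N,0]+2N\Z}}a_{i-l}\,\tilde\xi_l .
\end{equation}

\begin{lemma}\label{tight}
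One has $\lambda\lesssim1$ and $\E^\pm|L|\lesssim1$. Consequently, for $R\le N/4$ and $s>0$,
\begin{equation}\label{Wtight}
\Pb^\pm(|W_0|>s)\lesssim R^{-\gamma}+R^{7\eps}/s .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The lower tail.} Let $s\ge1$ and $R=\lceil s^{1/\gamma}\rceil$. If $R\le N/4$, then (\ref{balance}) gives $\Pb^\pm(W_0\pm\lambda<-s)\le e^{-s}$, and Lemma \ref{move} gives $|W_0-L|\le s$ unless $\Omega R^{7\eps}>s$. If $R>N/4$, then $L\pm\lambda\lesssim\Omega R^{7\eps}$ by Lemma \ref{move} and Corollary \ref{crude}. In both cases
$$\Pb^\pm(L\pm\lambda<-2s)\le e^{-s}+\Pb^\pm(C\Omega R^{7\eps}>s)\lesssim s^{-p(1-\gamma)}.$$
Since $p(1-\gamma)>1$, the negative part satisfies
\begin{equation}\label{neg}
\E^\pm(L\pm\lambda)_-\lesssim1 .
\end{equation}

\emph{The mean.} By (\ref{L}) and stationarity,
$$\E^\pm L=-\E^\pm\Big[\tilde\tau_0\sum_{m\ge0}a_m\vartheta_m\tilde\xi_{-m}\Big],\qquad\vartheta_m=\dist(m,2N\Z).$$
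We may replace $\tilde\xi$ by $a*\tilde u$, since the difference is centered and independent of the spacings. The sequence $a_m(\vartheta_m-m)$ vanishes for $m\le N$ and tends to zero. The absolute values of its second differences have sum $O(N^{-3/2})$. Also $\sum ma_mz^m=-z/(2a(z))$. Two summations by parts give, for $|z|=1$, $z\ne1$,
$$a(z)\sum_{m\ge0}a_m\vartheta_mz^m=-\frac z2+O\big((N|1-z|)^{-3/2}\big).$$
Applied to the displacements of one strand, the error term contributes $O(\sum_k|k|^{-3/2}|\hat u_k|)=O(U)$. By Lemma \ref{apriori}(iii), (\ref{basic}) and H\"older's inequality,
\begin{equation}\label{mean}
\E^\pm L=\tfrac12\,\E^\pm[\tilde\tau_0\tilde u_{-1}]+O(1).
\end{equation}

\emph{Reflection.} Let $\check F$ be obtained from $F$ by reversing the order of the arguments of each $F_r$. It has the same norm and the same partition functions. The reflection $x_l\mapsto-x_{-1-l}$ carries the ensemble for $F$ to the ensemble for $\check F$. It preserves $\tau_0$ and replaces $u_{-1}$ by $-u_0$. So (\ref{mean}) gives
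$$\E_F^\pm L+\E_{\check F}^\pm L=\tfrac12\,\E_F^\pm[\tilde\tau_0(\tilde u_{-1}-\tilde u_0)]+O(1)=O(1).$$
By (\ref{neg}), each of the two terms on the left is at least $\mp\lambda-C$. Using both signs, we find that $\lambda=O(1)$. Each term is then bounded below, and hence also above. Together with (\ref{neg}), this gives $\E^\pm|L|\lesssim1$. Finally, (\ref{Wtight}) follows from Lemma \ref{move} and Markov's inequality.
\end{proof}

Put
$$\mu_N=\max_\pm\ \max_{n\le N}\ \frac1N\,\E^\pm\Big|\sum_{l=1}^n\tilde\tau_l\Big| .$$

\begin{lemma}\label{lln}
As $N\to\infty$, $\mu_N\to0$ uniformly in $\|F\|\le A$.
\end{lemma}

\begin{proof}
Since $\tau_0$ is tame, we may replace it by a function $G$ of a fixed number of spacings with $\|G\|_{C^2}\le1$. Let $A_n$ and $B_n$ be the averages of $\tilde G_l$ over $0<l\le n$ and over $-n<l\le0$. By (\ref{delta}), if $n\le N/2$ and $W_0<\infty$, then
\begin{equation}\label{flip}
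(A_n-B_n)\circ\Psi_0=-(A_n+B_n)+O(KR^{-1+\eps}+1/n),
\end{equation}
with a constant depending on the number of spacings. Fix $\theta>0$. By (\ref{Wtight}) we can choose $R$, $s$ and $n_0$ so that, with probability at least $1-\theta$, we have $W_0\le s$ and the error in (\ref{flip}) is at most $\theta$ for $n\ge n_0$.

By stationarity, $\E^\pm(A_n-B_n)^2=4(\E^\pm A_n^2-\E^\pm A_{2n}^2)$. These numbers have a bounded sum over $n=2^k$. Hence there is $n_1$, independent of $N$ and $F$, such that some $n\in[n_0,n_1]$ satisfies $\Pb^\pm(|A_n-B_n|>\theta)\le\theta e^{-s}$ for both signs. By (\ref{balance}) and $\lambda=O(1)$,
$$\Pb^\pm\big(W_0\le s,\ |A_n-B_n|\circ\Psi_0>\theta\big)\lesssim\theta .$$
So with probability $1-O(\theta)$, both $|A_n-B_n|\le\theta$ and $|A_n+B_n|\le2\theta$. Thus $\E^\pm|A_n|\lesssim\theta$. Cutting a sum of at most $N$ terms into blocks of length $n$ gives the bound $O(\theta+n_1/N)$.
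\end{proof}

The next lemma is the double counting argument. Let $\bar\alpha=N^{-1}\sum_j\alpha_j$, which measures the proportion of levels where a move is cheap. The point is that one move hardly changes $\bar\alpha$.

\begin{lemma}\label{switch}
Uniformly in $R\le\sqrt N$ and $0<\omega<1$,
$$\lambda\lesssim\max_\pm\E^\pm\Big[\frac\omega{\bar\alpha+\omega}\Big]+\omega^{-2}\big(\mu_N^{1/5}+N^{-\eps}\big).$$
\end{lemma}

\begin{proof}
Call a configuration \emph{typical} if its spacings are positive, $K_v\le N^\eps$ for all $v$, and $\sum_v\kappa_v^p\le N^{1+\eps}$. This event has probability $1-O(N^{-\eps})$. In a typical configuration, and in its image under one move, every window satisfies $Y-r\lesssim N^{2\eps}$. If the spacings are positive, (\ref{V}) shows that the windows longer than $N^{2/3}$ have total energy $O(N^{-1/3+10\eps})$.

\emph{Step 1: the energy far from a cut.} Let $\eta=\gamma/10$ and $N^{1-\eta}\le m<N$. Let $H_m$ be the part of $H$ made of the squares $\xi_v^2$ on the levels in $(m,N]$, and of the windows of length at most $N^{2/3}$ that end on these levels. We claim that for typical $X$ the spacings of $\Psi_0X$ on the levels in $(m/2,N]$ are positive, and that
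\begin{equation}\label{far}
H_m(\Psi_0X)-H_m(X)=\Gamma_m(X)+O(N^{-\gamma/2}),\qquad\Gamma_m=\sum_{m<i\le N}\tilde\tau_i\Delta_i .
\end{equation}
The windows in $H_m$ are inner, and the squares do not change. For $i>m/2$ we have $\delta_i\lesssim N^{-1+\eta+2\eps}$ and $\delta_i\kappa_i\lesssim N^{-2\gamma+\eta+3\eps}$, which gives positivity. As in Lemma \ref{move}, the second order terms are
$$\lesssim N^{11\eps}\sum_{i>m/2}\delta_i^2\kappa_i^2\lesssim N^{-2\gamma+2\eta+17\eps}.$$
The coefficient of $\delta_i$ in the first order terms is $\tau_i1_{i>m}+O(N^{10\eps-2/3}\kappa_i)$, except for $O(N^{2/3})$ indices near $m$ and $N$. At those indices the error is $O(N^{10\eps}\kappa_i)$. By H\"older's inequality, the sum of $\kappa_i$ over them is $O(N^{1-2\gamma/3+\eps})$. So the total error from the coefficients is $O(N^{-2\gamma/3+\eta+13\eps})$. By (\ref{delta}), replacing $\delta$ by $\Delta$ costs $O(N^{\eta+13\eps}(R/m)^{1/2})$. This proves (\ref{far}).

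\emph{Step 2: the size of $\Gamma_m$.} By the second bound in (\ref{block}), the partial sums in (\ref{parts}) satisfy $\E^\pm|s_l|\lesssim\sqrt N(1+l/N)$. Therefore
$$\Xi=N^2\max_{m<i<N}|\Delta_{i+1}-\Delta_i|+N|\Delta_N|$$
has expectation $O((N/m)^{5/2})$. With $\Theta_i=\sum_{m<l\le i}\tilde\tau_l$, summation by parts gives
$$|\Gamma_m|\le\Xi\cdot\Big(N^{-2}\sum_{m<i<N}|\Theta_i|+N^{-1}|\Theta_N|\Big).$$
The second factor has expectation at most $2\mu_N$. By Cauchy--Schwarz,
\begin{equation}\label{Gamma}
\E^\pm\min(1,|\Gamma_m|)\le\E^\pm|\Gamma_m|^{1/2}\lesssim(N/m)^{5/4}\mu_N^{1/2}.
\end{equation}

\emph{Step 3: two cuts.} Let $m_0=N\max(\mu_N^{1/5},N^{-\eta})$ and $m_0\le j\le N-m_0$. The moves $\Psi_0$ and $\Psi_j$ read and alter disjoint sets of levels, so they commute. Thus
$$W_j(\Psi_0X)-W_j(X)=H(\Psi_0\Psi_jX)-H(\Psi_0X)-H(\Psi_jX)+H(X).$$
Suppose that $X$, $\Psi_0X$ and $\Psi_jX$ are typical. Apart from the long windows, $H$ is the sum of $H_j$ and of the analogous part on the levels in $(0,j]$. For the first part, apply Step 1 to the cut at $0$ and the configurations $X$, $\Psi_jX$. For the second part, apply it to the cut at $j$ and the configurations $X$, $\Psi_0X$. We find that all spacings of $\Psi_0\Psi_jX$ are positive, and that
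$$|W_j(\Psi_0X)-W_j(X)|\le|\Gamma_j(X)|+|\Gamma_j(\Psi_jX)|+|\Gamma'(X)|+|\Gamma'(\Psi_0X)|+CN^{-\gamma/2},$$
where $\Gamma'$ is $\Gamma_{N-j}$ for the cut at level $j$. Moreover,
$$\alpha_0\,(\alpha_j-\alpha_j\circ\Psi_0)_+\le\alpha_0\alpha_j\min(1,|W_j\circ\Psi_0-W_j|).$$
By (\ref{balance}), under the measure $\alpha_0\alpha_j\,d\Pb^\pm$ the distribution of each of $X$, $\Psi_0X$, $\Psi_jX$ is dominated by $C(\Pb^++\Pb^-)$. So (\ref{Gamma}) shows that the left side has expectation $O(\mu_N^{1/4}+N^{-\eps})$. The identity in (\ref{balance}) gives the same bound for the negative part. Averaging over $j$, with the trivial bound for the $O(m_0)$ excluded levels, we obtain
\begin{equation}\label{stable}
\E^\pm\big[\alpha_0\,|\bar\alpha\circ\Psi_0-\bar\alpha|\big]\lesssim\mu_N^{1/5}+N^{-\eps}.
\end{equation}

\emph{Step 4: counting.} By rotation invariance, (\ref{balance}) and (\ref{stable}),
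\begin{align*}
\E^+\Big[\frac{\bar\alpha}{\bar\alpha+\omega}\Big]&=\E^+\Big[\frac{\alpha_0}{\bar\alpha+\omega}\Big]=e^\lambda\,\E^-\Big[\frac{\alpha_0}{\bar\alpha\circ\Psi_0+\omega}\Big]\\
&=e^\lambda\,\E^-\Big[\frac{\bar\alpha}{\bar\alpha+\omega}\Big]+O\big(\omega^{-2}(\mu_N^{1/5}+N^{-\eps})\big).
\end{align*}
Since $\lambda=O(1)$, the lemma follows.
\end{proof}

Write $\varphi_N(F)=\log\E_N^0e^{S_N(F)}$. By Corollary \ref{crude} and telescoping,
\begin{equation}\label{tele}
N\cP(F)-\varphi_N(F)=\sum_{k\ge0}2^{-k-1}\big(\lambda_{2^kN}(F)-\lambda_{2^kN}(0)\big).
\end{equation}

\begin{cor}\label{qual}
As $N\to\infty$, $\varphi_N(F)-N\cP(F)\to0$ uniformly in $\|F\|\le A$.
\end{cor}

\begin{proof}
By Jensen's inequality and rotation invariance,
$$\E^\pm\Big[\frac\omega{\bar\alpha+\omega}\Big]\le\E^\pm\Big[\frac\omega{\alpha_0+\omega}\Big]\le\Pb^\pm(W_0>s)+\omega e^s .$$
By (\ref{Wtight}), this is small if we choose $R$ large, then $s$ large, and then $\omega$ small. Lemmas \ref{lln} and \ref{switch} give $\lambda_N\to0$ uniformly. Now use (\ref{tele}).
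\end{proof}

\section{Expectation and Variance.}

Corollary \ref{qual} has no rate, but its uniformity in $F$ already implies polynomial concentration. Let $\|F\|\le A$ and $\|G\|\le1$, and write $\varphi_N(t)=\varphi_N(F+tG)$. Then $\varphi_N'(t)$ and $\varphi_N''(t)$ are the expectation and variance of $S_N(G)$ under $\Pb_N^{F+tG}$. Let $\zeta_N$ be the supremum of $|\varphi_n(F')-n\cP(F')|$ over $n\ge N$ and $\|F'\|\le A+2$. By Corollary \ref{qual}, $\zeta_N\to0$.

\begin{lemma}\label{variance}
(i) One has $\varphi_N''(t)\lesssim N^{5/4}$ for $|t|\le1$.

(ii) If $\zeta_N\lesssim N^{-c}$, then $\Lambda\in C^2([-1,1])$ and $\varphi_N''(t)/N-\Lambda''(t)\lesssim N^{-c/2}$ for $|t|\le1$. Moreover $\varphi_N'(0)=N\Lambda'(0)+o(\sqrt N)$.
\end{lemma}

\begin{proof}
Let $n\le N\le2n$ and $\zeta_n\le1$. Suppose that $\varphi_n''\le w^2$ on $[t-1/w,t+1/w]\subset[-2,2]$. The functions
$$\psi_m(s)=\varphi_m(t+s/w)-\varphi_m(t)-\frac{ms}{nw}\varphi_n'(t),\qquad m=n,N,$$
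are logarithms of Laplace transforms of probability measures. On $[-1,1]$ we have $0\le\psi_n\le1/2$ and $\psi_N-(N/n)\psi_n\lesssim\zeta_n$. Both functions are bounded there, so their fourth derivatives are bounded on $[-1/2,1/2]$. A symmetric second difference with step of order $\zeta_n^{1/4}$ gives
\begin{equation}\label{step}
\varphi_N''(t)-(N/n)\varphi_n''(t)\lesssim\zeta_n^{1/2}w^2 .
\end{equation}

Suppose now that $\varphi_n''\le B_nn$ on $[-T_n,T_n]$, where $B_n\ge1$ and $T_n\le2$. By (\ref{step}), for $n\le N\le2n$ we have $\varphi_N''\le B_{2n}N$ on $[-T_{2n},T_{2n}]$, where
$$B_{2n}=B_n(1+C\zeta_n^{1/2}),\qquad T_{2n}=T_n-n^{-1/2}.$$
Start from a large fixed $n$ with $T_n=2$. Here $B_n$ is bounded because $S_n(G)\lesssim n^2$. All later intervals contain $[-1,1]$. Since $\zeta_n\to0$, we get (i).

In case (ii), the numbers $B_n$ stay bounded. Summing (\ref{step}) over dyadic scales shows that $\varphi_N''/N$ converges uniformly on $[-1,1]$ at the rate $N^{-c/2}$. Since $(\varphi_N-\varphi_N(0))/N\to\Lambda$, the limit is $\Lambda''$, and it is continuous. A first difference with step $N^{-(1+c)/2}$ gives $\varphi_N'(0)-N\Lambda'(0)\lesssim N^{(1-c)/2}$.
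\end{proof}

\begin{lemma}\label{local}
Let $Q$ be tame, with translates $Q_l$. There is $c>0$ such that under $\Pb_N^F$,
$$\E\Big|\sum_{l=1}^n(Q_l-\E Q)\Big|\lesssim n^{1-c}\qquad(1\le n\le N).$$
\end{lemma}

\begin{proof}
First let $G$ be a function of $r$ consecutive spacings with $r^4\|G\|_{C^2}\le1$. Regard it as an interaction, and put $G_l=G(y_{l-r+1},\ldots,y_l)$. Lemma \ref{variance}(i) and the exponential Chebyshev inequality give
\begin{equation}\label{conc}
\Pb_n^F\big(|S_n(G)-\E_n^FS_n(G)|>n^{3/4}\big)\le2e^{-cn^{1/4}}.
\end{equation}
We may assume that $n$ is large and, by splitting the sum, that $n\le N/2$. Cut the arc $\{1,\ldots,n\}$ out of the cycle of length $N$, using $R=\lfloor n/4\rfloor$. The event $\Omega\le R^\gamma$ has probability $1-O(n^{-\gamma})$. On it, $W+\lambda\lesssim n^{1/5}$, by Lemma \ref{move} and Corollary \ref{crude}. On the same event, (\ref{delta}) shows that $\sum_{l=1}^nG_l$ differs by $O(n^{1/5})$ from the value of $S_n(G)$ on the new cycle.

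By (\ref{balance}) and (\ref{conc}), the sum $\sum_{l=1}^nG_l$ therefore lies within $2n^{3/4}$ of a constant with probability $1-O(n^{-\gamma})$. It is always at most $n$ in absolute value. Hence $\E|\sum_{l=1}^n(G_l-\E G_l)|\lesssim n^{1-\gamma}$.

For tame $Q$, approximation now gives the bound $O(n/t+t^{C}n^{1-\gamma})$ for every $t\ge2$. Take $t$ to be a small power of $n$.
\end{proof}

\section{Proof of the Main Results.}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{local} to the stress, and call the resulting exponent $c_0$. Under $\Pb^\pm$ the two strands have the same mean stress, so $\mu_N\lesssim N^{-c_0}$. The definition of the stress does not involve $\eps$. We may therefore decrease $\eps$ and assume that $\eps\le c_0/2$.

It remains to bound $\bar\alpha$ from below. In the setting of Section 4, define along the strand through a vertex $v$
$$Q_v=\sum_{n=1}^Nn^{-2+\eps}\Big|\sum_{l=1}^n(\tau_l-\E^\pm\tau_0)\Big|+N^{-1+\eps}\Big|\sum_{l=1}^N(\tau_l-\E^\pm\tau_0)\Big| .$$
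By Lemma \ref{local}, the terms involving more than $m$ stresses have total expectation $O(m^{-c_0/2})$. In the other terms we approximate each $\tau_l$ by Lemma \ref{tame}, and then mollify. This shows that $Q_v$ is tame. Summation by parts in (\ref{L}), together with (\ref{Delta}), shows that at any level with vertices $v,v'$,
$$L\lesssim K(Q_v+Q_{v'}).$$

Apply Lemma \ref{local} on each cycle to $Q_v+M_v^p+K_v'$. With probability $1-O(N^{-c})$, the average of this quantity over all vertices is at most a constant, and $|g|\le N^\eps$ on each cycle. In that case $K_v\le2+(K_v')^{\eps/3}$. So on at least half of the levels, both $\Omega$ and $|L|$ are at most a constant $C_2$ that does not depend on $R$. Fix $R$ with $R^\gamma\ge C_2$. By Lemma \ref{move}, $W_j\lesssim1$ on these levels. Hence $\Pb^\pm(\bar\alpha<c)\lesssim N^{-c}$.

Lemma \ref{switch} now gives $\lambda_N\lesssim\omega+\omega^{-2}N^{-c}$. Taking $\omega=N^{-c/3}$ and using (\ref{tele}) proves (\ref{szego}) for large $N$. For bounded $N$ it follows from $S_N(F)\lesssim N^2$ and the boundedness of $\cP$ on $\|F\|\le A$. Since $A$ is arbitrary, Lemma \ref{variance}(ii) shows that $\Lambda\in C^2(\R)$.
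\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Put $T=N^{-1/2}(S_N(G)-N\Lambda'(0))$. By Theorem \ref{main}, for every real $s$,
$$\log\E_N^Fe^{sT}=N\Lambda(s/\sqrt N)-s\sqrt N\Lambda'(0)+o(1)\longrightarrow s^2\Lambda''(0)/2 .$$
This gives the convergence in (i). Positivity of the variance is proved in Lemma \ref{llt} below.

For (ii), group the terms of (\ref{corr}) according to $r=\max j_k-\min j_k$. The group $r=0$ is constant. For $r\ge1$ the group equals $S_N(G^{(r)})$, where $G^{(r)}$ is a function of $r$ spacings with $\|G^{(r)}\|\lesssim r^C$. This function vanishes unless the sum of the spacings is at most a constant depending on $h$. Lemma \ref{apriori}(ii) then gives $\var_m^FS_m(G^{(r)})\lesssim m^2r^{-q}$ for every $q$ and all $m\ge2$. By Lemma \ref{variance}(ii), for $m<N$,
$$N^{-1}\var_N^FS_N(G^{(r)})\lesssim mr^{-q}+m^{-c}r^{2C}.$$
Take $m$ of the order of a large power of $r$, and then $q$ large. If this $m$ is at least $N$, use the first bound directly. In either case $S_N(G^{(r)})$ has standard deviation $O(r^{-2}\sqrt N)$, uniformly in $N$.

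Any finite sum of the groups is asymptotically Gaussian by (i), and it may be centered at its mean by Lemma \ref{variance}(ii). After division by $\sqrt N$, the centered remainder is uniformly small in $L^2$. This proves (ii).
\end{proof}

\begin{lemma}\label{llt}
If $G$ is not trivial, then $\sigma^2=\Lambda''(0)>0$, and for every fixed $t>0$,
$$\E_N^F\big[e^{-t\sqrt NT};\,T\ge0\big]=\frac{1+o(1)}{t\sigma\sqrt{2\pi N}} .$$
\end{lemma}

\begin{proof}
We use the integration by parts formula for densities, familiar from Malliavin calculus. In this proof the constants may depend on $G$.

\emph{A vector field.} The derivative $\partial S_N(G)/\partial x_0$ is a function of the sequence $(y_l)$, given by a formula that does not depend on $N$. The series for its non-pair part converges uniformly. As $G$ is not trivial, this derivative is nonzero at some periodic sequence $y^*$ of positive spacings with mean one. Let $\varsigma=\pm1$ be its sign there.

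We can then choose $k$ and a function $\chi\ge0$ in $C_c^\infty((0,\infty)^{2k})$ of $y_{1-k},\ldots,y_k$, positive at $y^*$, with the following property. On the support of $\chi$, whatever the other spacings are, $x_k-x_0$ and $x_0-x_{-k}$ exceed $\rho$, and $\varsigma\,\partial S_N(G)/\partial x_0\ge c$. Put
$$v_j=\varsigma\,\chi(y_{j+1-k},\ldots,y_{j+k}),\qquad D=\sum_{j=1}^Nv_j\frac\partial{\partial x_j},\qquad Y_N=\frac1NDS_N(G).$$
Then $0\le Y_N\le C$. The summand in $Y_N$ is a uniform limit of functions of finitely many spacings with finite $C^2$ norms. Theorem \ref{main} and the exponential Chebyshev inequality apply to each of these. Hence there is a number $Y_*$ such that for every $\theta>0$, the probability of $|Y_N-Y_*|>\theta$ is exponentially small in $N$.

We claim that $Y_*>0$. It suffices to bound $\E\chi$ from below. Let $n$ be a large fixed multiple of the period of $y^*$, and take independent cycles of lengths $n$ and $N-n$. With probability bounded below uniformly in $N$, the first cycle has $|g|\le1$ and spacings as close to $y^*$ as we wish, and $K$, $M$ are at most a constant independent of $n$. Glue the cycles with $R=\lfloor n/4\rfloor$. If $n$ is large enough, then $\Omega\le R^\gamma$, and (\ref{delta}) shows that $\chi\ge c$ at a fixed vertex near the middle of the short arc after the move. Both $W$ and $\lambda$ are bounded in terms of $n$. The claim follows from (\ref{balance}).

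\emph{Integration by parts.} Let $\mathcal H$ be minus the logarithm of the density of $\Pb_N^F$ in the variables $x_j$, and let $J=D\mathcal H-\operatorname{div}v$. Then $\E[D\phi]=\E[J\phi]$. There are no boundary terms, because $v_j$ vanishes when $y_j$ or $y_{j+1}$ is small. Applying this to $\phi=J$, and then integrating by parts along the vector field $Dv$, gives
$$\E J^2=\E\big[v\cdot(\nabla^2\mathcal H)v+\operatorname{tr}\big((\nabla v)^2\big)\big].$$
The trace is $O(N)$. The part of $\nabla^2\mathcal H$ coming from $S_N(F)$ contributes $O(N)$, since $\sum r^2\|F_r\|_{C^2}<\infty$ and the expected number of pairs within distance $\rho$ is $O(N)$. The logarithmic part contributes
$$\beta\sum_{j=1}^N\sum_{r\ge1}\E\,\frac{(v_j-v_{j-r})^2}{(x_j-x_{j-r})^2}\lesssim N\sum_{r\ge1}\E\min\big(1,(x_r-x_0)^{-2}\big)\lesssim N,$$
by Lemma \ref{apriori}(ii). So $\E J^2\lesssim N$.

\emph{The local limit.} Since $DT=\sqrt NY_N$, the measure $\E[Y_N;T\in dx]$ has the density $\varrho_N(x)=N^{-1/2}\E[J;T>x]$. By Cauchy--Schwarz,
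$$\varrho_N\lesssim1,\qquad\varrho_N(x)-\varrho_N(x')\lesssim\Pb(x<T\le x')^{1/2}\quad(x<x').$$
These measures converge weakly to $Y_*$ times the centered Gaussian law of variance $\sigma^2$. The first bound forces $\sigma>0$. The second bound then shows that the $\varrho_N$ are asymptotically equicontinuous. Thus they converge locally uniformly to $Y_*$ times the Gaussian density, and
$$\E\big[Y_Ne^{-t\sqrt NT};\,T\ge0\big]=\int_0^\infty e^{-t\sqrt Nx}\varrho_N(x)\,dx=\frac{Y_*+o(1)}{t\sigma\sqrt{2\pi N}} .$$
By the exponential concentration of $Y_N$, we may replace $Y_N$ by $Y_*$ on the left.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sld}]
Put $T=N^{-1/2}(S_N(G)-N\Lambda'(t))$. A change of measure gives
$$\Pb_N^F(T\ge0)=e^{\varphi_N(F+tG)-\varphi_N(F)-Nt\Lambda'(t)}\ \E_N^{F+tG}\big[e^{-t\sqrt NT};\,T\ge0\big].$$
Apply Theorem \ref{main} to the first factor, and Lemma \ref{llt}, with $F+tG$ in place of $F$, to the second.
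\end{proof}

\end{document}
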